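\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\xs}{x_{\mathrm{SGD}}}
\newcommand{\risk}{\mathcal R}

\title{On the Direction of AdaBound's Bounds\\ and the Implicit Bias of SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdaBound clips Adam's learning rates to an interval that shrinks over time, in the hope of training as fast as an adaptive method while generalizing as well as SGD. Its regret guarantee establishes neither property, and is strongest when the method is SGD from the start.

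We show that clipping can achieve both goals if the interval \emph{widens}. On a convex problem with condition number $Q$, closing bounds need $\Omega(\sqrt Q)$ steps to approach the solution of SGD, while opening bounds need polylogarithmically many. In general, a slowly growing upper bound makes the iterates follow gradient flow, at a speed set by the condition number of the regularized loss \emph{after} preconditioning. For overparameterized Gaussian regression with diagonal covariance, the resulting excess risk is within a factor $1+\epsilon$ of that of SGD, for every target and noise level. On power-law spectra this takes $O(\log^2 n)$ steps, and we prove that no fixed diagonal preconditioner combines such a speed with such a risk.
\end{abstract}

\section{Introduction}

We study the minimization of a convex function $f:\R^d\to\R$ with many minimizers, such as the training loss of an overparameterized linear model. An optimizer must then both reduce $f$ and select a solution. The methods of interest have the form
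\begin{equation}
x_{t+1}=x_t-\eta_t\odot m_t,
\end{equation}
where $m_t$ estimates the gradient and $\eta_t\in\R^d$ holds the learning rates. SGD uses one rate for all coordinates. When it interpolates a least-squares problem, it therefore selects the solution closest to $x_1$, whatever its batch size and momentum. The risk of this solution is well understood \citep{bartlett,tsigler}, but reaching it is slow when features have different scales.

Adam \citep{adam} and AMSGrad \citep{amsgrad} choose a rate for each coordinate. This can speed up training \citep{das}, but it changes the solution, which can then generalize badly \citep{wilson}. \citet{amari} determined how a fixed preconditioner changes the bias and variance in linear regression, and \citet{adasgd} kept the solution of SGD by adapting only a scalar rate.

AdaBound \citep{adabound} and the switching rule of \citet{swats} try to obtain both advantages by starting as Adam and finishing as SGD. \citet{savarese} refuted AdaBound's original regret bound and proved a corrected one. He noted that it is minimized when AdaBound is SGD from the first step, and found that momentum SGD matches AdaBound on CIFAR. This leaves the motivating question open: can bounds on the learning rates give the speed of an adaptive method together with the solution of SGD?

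We show that they can, with the transition reversed. Think of the upper bound as the step size of an imaginary run of SGD. Clipped coordinates take exactly that step. Unclipped coordinates have high curvature and move more slowly, which does little harm if the imaginary run has already brought them near equilibrium. The bound should thus stay a small fraction of the elapsed time, and this allows it to grow geometrically. Closing bounds instead permit the most distortion at the start, when the residual is largest.

Related ideas exist in numerical analysis: approximate Jacobians for stiff equations \citep{wmethods}, growing time steps \citep{kelley}, and iterated Tikhonov regularization \citep{hanke}. It is also known that preconditioning solves explicitly regularized problems quickly \citep{falkon}. RAdam \citep{radam} starts non-adaptively too, in order to control the variance of its rates. Our results concern the plain clipped update, with no regularizer or inner loop, and the proposed rates may vary arbitrarily within a two-sided condition.

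In Section \ref{sec-closing} we prove a lower bound for closing bounds. In Section \ref{sec-opening} we show that opening bounds follow gradient flow, with an error that does not depend on the dimension. Section \ref{sec-risk} contains our main statistical result: fixed preconditioners must trade speed for risk, and opening bounds remove this trade-off.

\section{Notation}

Products $\odot$, quotients, roots, minima and maxima of vectors are element-wise, and $x_{t,i}$ is coordinate $i$ of $x_t$. We write $\nm{x}$ for the Euclidean norm, $\nm{x}_M^2=x^\top Mx$ for $M\succeq0$, and $M^+$ for the pseudo-inverse. The symbol $\lesssim$ hides absolute constants only.

The gradient flow $\phi$ solves $\phi'=-\nabla f(\phi)$ with $\phi(0)=x_1$. It is the small-step limit of SGD, and we set $\xs=\lim_{s\to\infty}\phi(s)$. For least squares, $\xs$ is the minimizer closest to $x_1$. For the upper bound function $\eta_u$ and the rates $\eta_t$, we abbreviate
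\[
u_t=\eta_u(t),\qquad \tau_t=u_1+\dots+u_t,\qquad \tau_0=0,\qquad P_t=\diag(\eta_t).
\]

\section{The Cost of AdaBound's Closing Bounds}
\label{sec-closing}

\begin{algorithm}
\caption{\textsc{AdaBound}}\label{alg}
\begin{algorithmic}[1]
\State Set $m_0=v_0=0$
\For{$t=1,2,\dots$}
\State Obtain a gradient $g_t$ at $x_t$
\State $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$
\State $p_t=\alpha_t/\sqrt{v_t}$ and $\eta_t=\max(\min(p_t,\eta_u(t)),\eta_l(t))$
\State $x_{t+1}=x_t-\eta_t\odot m_t$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} is unconstrained AdaBound, with the factor $1/\sqrt t$ of \citet{adabound} absorbed into $\alpha_t,\eta_l,\eta_u$. AMSBound uses $\max_{s\le t}v_s$ in place of $v_t$ when computing $p_t$. We call $p_t$ the \emph{proposal}. Gradients are exact unless stated otherwise.

The next result covers every non-increasing upper bound. Its restriction on $\eta_l$ admits every rate at which momentum SGD is stable on $x^2/2$, since such rates are below $2(1+\beta_1)/(1-\beta_1)$. The use of many weak features follows \citet{wilson}.

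\begin{thm}\label{thm-closing}
For an integer $Q\ge2$ and $x=(a,b,c)\in\R\times\R^{4Q}\times\R$, let
\begin{equation}\label{eq-hard}
f(x)=\frac12\Big(1-a-\frac1{2Q}\sum_jb_j\Big)_+^2+\frac1{2Q}(1-c)_+^2 .
\end{equation}
Run AdaBound or AMSBound from $x_1=0$ with any $\beta_1,\beta_2\in[0,1)$, any positive non-increasing $\alpha_t$ and $\eta_u(t)$, and $0\le\eta_l(t)\le4/(1-\beta_1)$. Then $\nm{\xs}\le\sqrt2$, and:
\begin{enumerate}
\item if $f(x_{T+1})\le1/(8Q)$ for some $T\le\sqrt Q/4$, then $\nm{x_t}\ge\sqrt Q/(4T)$ for all $t>T$;
\item $\nm{x_{T+1}-\xs}\le1/2$ is possible only if $T\ge\sqrt Q/8$.
\end{enumerate}
\end{thm}

\begin{proof}
The flow converges to $c=1$ and $(a,b)=(1,\frac1{2Q},\dots,\frac1{2Q})/(1+\frac1Q)$, so $\nm{\xs}\le\sqrt2$. All partial derivatives are non-positive, so every coordinate of $x_t$ is non-decreasing. The coordinates of $b$ remain equal, and we denote their value by $b_t$.

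Suppose $c_{T+1}\ge1/2$ for some $T\le\sqrt Q/4$, and take the first such $T$. For $t\le T$ we have $|g_{t,b}|\le\frac1{2Q}\le|g_{t,c}|\le\frac1Q$. Hence, for $s\le t\le T$,
\[
v_{s,b}\le\frac{1-\beta_2^s}{4Q^2}\le\frac{1-\beta_2^t}{4Q^2}\le v_{t,c},
\]
and likewise for the running maxima. Since $\alpha_t$ and $\eta_u$ are non-increasing, $\eta_{t,c}\le\eta_l(t)+\eta_{s,b}$. The first gradient alone gives $|m_{s,b}|\ge(1-\beta_1)\beta_1^{s-1}/(2Q)$. Therefore
\[
\frac12\le c_{T+1}\le\sum_{t=1}^T\sum_{s=1}^t\frac{(1-\beta_1)\beta_1^{s-1}}{Q}\big(\eta_l(t)+\eta_{s,b}\big)\le\frac{4T^2}{Q}+2Tb_{T+1}.
\]
Thus $b_{T+1}\ge1/(8T)$. As $b$ has $4Q$ coordinates, $\nm{x_t}\ge\sqrt Q/(4T)$ for all $t>T$. The hypothesis of either claim implies $c_{T+1}\ge1/2$, which proves the first. For the second, $T<\sqrt Q/8$ would give $\nm{x_{T+1}}>2>\nm{\xs}+1/2$.
\end{proof}

Tuned momentum already solves quadratics of condition number $Q$ to constant accuracy in $O(\sqrt Q)$ steps. Theorem \ref{thm-closing} is therefore in line with the experiments of \citet{savarese}.

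\section{A Guarantee for Opening Bounds}
\label{sec-opening}

From now on $\beta_1=0$ and $\eta_l=0$, so that $\eta_t=\min(p_t,u_t)$. As in the regret analysis of \citet{savarese}, the formula for $v_t$ plays no role, and we allow any positive proposals. We ask that the steps be stable, that a coordinate fall behind the bound only where there is curvature, and that the bound open slowly.

We also allow noise: $g_t=\nabla f(x_t)+\xi_t$, where $\xi_t$ has mean zero given the past and $\eta_t$. This holds when the rates are delayed as in \citet{avagrad}, and is no restriction when gradients are exact. Let $\nu_t=\E\nm{\xi_t}_{P_t}^2<\infty$.

\begin{thm}\label{thm-track}
Let $f$ be convex and $C^2$, with $\nabla^2f\preceq LI$ and a minimizer $x^*$, and let $R=\nm{x_1-x^*}$. Suppose that, for deterministic $u_t>0$, $\kappa_t\ge1$, $\lambda\ge0$ and $0<\delta\le1/128$,
\begin{gather}
\nabla^2f(x)\preceq P_t^{-1}\preceq u_t^{-1}I+\kappa_t\big(\nabla^2f(x)+\lambda I\big)\quad\text{for all $x$ and $t$},\label{eq-cond}\\
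\kappa_1u_1\le\delta/L,\qquad \kappa_{t+1}u_{t+1}-\kappa_tu_t\le\delta u_t.\label{eq-slow}
\end{gather}
Then, for every $T$ with $\lambda\tau_T\le2$,
\[
\E\nm{x_{T+1}-\phi(\tau_T)}^2\lesssim\delta R^2+\sum_{t=1}^T\kappa_tu_t\nu_t .
\]
\end{thm}

\begin{proof}
Define
\[
\Delta_t=x_{t+1}-x_t,\qquad D_t=\nm{\Delta_t}^2_{P_t^{-1}},\qquad N_t=P_t^{-1}-u_t^{-1}I\succeq0 .
\]
The update reads $\Delta_t/u_t=-g_t-N_t\Delta_t$. Let $B(x,x')=f(x)-f(x')-\ip{\nabla f(x')}{x-x'}$. By \eqref{eq-cond} and Taylor's formula,
\begin{equation}\label{eq-N}
\nm{x-x'}_{N_t}^2\le\kappa_t\big(2B(x,x')+\lambda\nm{x-x'}^2\big).
\end{equation}
Let $x(s)$ be the piecewise linear curve with $x(\tau_t)=x_{t+1}$. We compare it with the flow through convexity, as \citet{nochetto} do for the implicit Euler scheme.

\begin{lem}\label{lem-step}
Let $\psi$ be any solution of $\psi'=-\nabla f(\psi)$, and let $e=x-\psi$. On $(\tau_{t-1},\tau_t)$,
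\[
\frac{d}{ds}\nm e^2+B(x,\psi)\le3\kappa_tD_t+2\sqrt{\kappa_t\lambda D_t}\,\nm e-2\ip{\xi_t}{e}.
\]
\end{lem}

\begin{proof}
Expanding the definition of $B$ gives
\[
\frac12\frac d{ds}\nm e^2=B(x,x_t)-B(x,\psi)-B(\psi,x_t)-\ip{N_t\Delta_t}{e}-\ip{\xi_t}{e}.
\]
Here $B(x,x_t)\le D_t/2$ by \eqref{eq-cond}, and $B(\psi,x_t)\ge0$. Since $\nm{\Delta_t}_{N_t}^2\le D_t$, inequality \eqref{eq-N} yields
\[
2|\ip{N_t\Delta_t}{e}|\le2\sqrt{2\kappa_tD_tB(x,\psi)}+2\sqrt{\kappa_t\lambda D_t}\,\nm e .
\]
The first term on the right is at most $2\kappa_tD_t+B(x,\psi)$.
\end{proof}

Let $\mathcal D=\sum_{t\le T}\kappa_tu_t\E D_t$ and $\mathcal N=\sum_{t\le T}\kappa_tu_t\nu_t$. We have $-\E\ip{\xi_t}{e}\le\nu_t$ and $2\sqrt{\kappa_t\lambda D_t}\nm e\le\kappa_tD_t+\lambda\nm e^2$. Since $\exp(\lambda\tau_T)\le8$, Gr\"onwall's inequality gives
\begin{equation}\label{eq-gron}
\E\nm{e(\tau_T)}^2+\int_0^{\tau_T}\E B(x,\psi)\,ds\le8\big(\nm{e(0)}^2+4\mathcal D+2\mathcal N\big).
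\end{equation}

It remains to bound $\mathcal D$. Let $F_t=\E f(x_t)-f(x^*)$. For $r\in[0,1]$, condition \eqref{eq-cond} gives $\frac d{dr}f(x_t+r\Delta_t)\le-(1-r)D_t-\ip{\xi_t}{\Delta_t}$. Hence, for $s\in[\tau_{t-1},\tau_t]$,
\begin{equation}\label{eq-descent}
\E D_t\le2(F_t-F_{t+1})+2\nu_t,\qquad F_{t+1}\le\E f(x(s))-f(x^*)+\nu_t .
\end{equation}
Applying \eqref{eq-gron} to the constant solution $\psi=x^*$, we get
\begin{equation}\label{eq-sumF}
\sum_{t\le T}u_tF_{t+1}\le8R^2+32\mathcal D+17\mathcal N .
\end{equation}
Consequently,
\[
\mathcal D\le2\kappa_1u_1F_1+2\delta\sum_{t\le T}u_tF_{t+1}+2\mathcal N\le17\delta R^2+\tfrac12\mathcal D+\tfrac52\mathcal N .
\]
The first inequality uses \eqref{eq-descent}, summation by parts and \eqref{eq-slow}. The second uses \eqref{eq-sumF}, $F_1\le LR^2/2$ and $\delta\le1/128$. Thus $\mathcal D\le34\delta R^2+5\mathcal N$, and \eqref{eq-gron} with $\psi=\phi$ completes the proof.
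\end{proof}

\begin{rmk}
Suppose one sample has gradient variance at most $\sigma^2$ and step $t$ averages at least $u_t/\eta$ independent samples. If $\kappa_t=\kappa$, the noise term is at most $\kappa\sigma^2\eta\tau_T$. This is $\kappa$ times the usual bound for $\tau_T/\eta$ steps of SGD with step size $\eta$.
\end{rmk}

The main case is that of proposals satisfying
\begin{equation}\label{eq-prop}
\nabla^2f(x)\preceq\diag(1/p_t)\preceq\kappa\big(\nabla^2f(x)+\lambda I\big)\quad\text{for all $x$ and $t$},
\end{equation}
with $\kappa\ge1$ and $0<\lambda\le L$. Here $\kappa$ plays the role of the condition number of $f+\frac\lambda2\nm\cdot^2$ after preconditioning, and it can be constant while $L/\lambda$ is arbitrarily large. We use the bound function
\begin{equation}\label{eq-sched}
\eta_u(t)=\gamma w_t,\qquad w_t=\min\Big(\frac{(1+\gamma)^{t-1}}L,\frac1\lambda\Big),\qquad\gamma=\frac\delta\kappa .
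\end{equation}
Let $\ell=1+\log(L/\lambda)$, and let $T_0$ be the first step with $w_t=1/\lambda$. Then $T_0-1\le2\ell/\gamma$ and $w_{t+1}\le w_t+u_t$.

\begin{cor}\label{cor-geo}
Let $f$ and $\delta$ be as in Theorem \ref{thm-track}, let gradients be exact, and assume \eqref{eq-prop} and \eqref{eq-sched}. Then $\tau_T$ reaches $1/\lambda$ in $O(\kappa\ell/\delta)$ steps, and
\begin{equation}\label{eq-close}
\nm{x_{T+1}-\phi(\tau_T)}\lesssim\sqrt\delta R
\end{equation}
whenever $\tau_T\le2/\lambda$. If also $f(x)-f(x^*)\ge\frac\lambda2\operatorname{dist}(x,\arg\min f)^2$ for all $x$, then \eqref{eq-close} holds for all $T$, the iterates converge, and $F_{t+1}\le(1-\gamma/6)F_t$ for $t\ge T_0$.
\end{cor}

\begin{proof}
Conditions \eqref{eq-cond} and \eqref{eq-slow} hold with $\kappa_t=\kappa$, and $u_t=\gamma/\lambda$ for $t\ge T_0$. This gives the first part.

For the second, let $t\ge T_0$ and let $z$ be $x_t$ minus its nearest minimizer. By \eqref{eq-N} and the growth assumption,
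\[
\nm z^2_{P_t^{-1}}\le\nm z^2/u_t+\kappa(2F_t+\lambda\nm z^2)\le3F_t/\gamma .
\]
Convexity gives $F_t\le\ip{g_t}z\le\sqrt{D_t}\,\nm z_{P_t^{-1}}$, so $D_t\ge\gamma F_t/3$. Together with \eqref{eq-descent}, this proves the linear rate. When $F_t>0$, it also gives
\[
\sqrt{\gamma D_t}\le\sqrt3D_t/\sqrt{F_t}\le7\big(\sqrt{F_t}-\sqrt{F_{t+1}}\big),
\]
and $D_t=0$ otherwise. Since $u_t\sqrt\kappa=\sqrt{\delta\gamma}\,w_t$, for every $t_1\ge T_0$ we obtain
\begin{equation}\label{eq-tail}
\sum_{t\ge t_1}u_t\sqrt{\kappa D_t}\le\frac{7\sqrt{\delta F_{t_1}}}\lambda .
\end{equation}
In particular $\nm{\Delta_t}\le\sqrt{u_tD_t}$ is summable, so the iterates converge.

Next, $1/L+\tau_{T_0-1}\in[1/\lambda,2/\lambda]$. Hence \eqref{eq-sumF}, the bound $F_1\le LR^2/2$ and the monotonicity of $F_t$ imply $F_{T_0}\lesssim\lambda R^2$. Let $E$ be the maximum of $\nm{x(s)-\phi(s)}$ over $[\tau_{T_0-1},\tau_T]$. Integrating Lemma \ref{lem-step} from $\tau_{T_0-1}$, where \eqref{eq-close} is already known, gives
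\[
E^2\lesssim\delta R^2+\delta F_{T_0}/\lambda+E\sqrt{\delta F_{T_0}/\lambda}.
\]
Thus $E\lesssim\sqrt\delta R$.
\end{proof}

Gradient descent with step size $1/L$ needs $L/\lambda$ steps to cover the same part of the flow. We now return to the proposals that Algorithm \ref{alg} actually computes, starting with the problem of Section \ref{sec-closing}.

\begin{cor}\label{cor-sep}
On \eqref{eq-hard}, with bounds of the form \eqref{eq-sched} and a suitable constant $\alpha_t=\alpha$, AMSBound with any fixed $\beta_2$ reaches $\nm{x_{T+1}-\xs}\le1/2$ in $T=O(\log Q)$ steps. AdaBound with a suitable $\beta_2$ does so in $T=O(\log^2Q)$ steps.
\end{cor}

\begin{proof}
Let $H$ be the Hessian of the quadratic obtained by dropping the positive parts in \eqref{eq-hard}. Its non-zero eigenvalues lie between $\lambda=1/Q$ and $L=2$. For $G=3\diag(|g_1|)$ we have
\[
\nm x_G^2=3a^2+\frac{3\nm b^2}{2Q}+\frac{3c^2}Q,
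\]
and the Cauchy--Schwarz inequality gives $H\preceq G\preceq8(H+\lambda I)$. As long as $\diag(1/p_t)\succeq G$, each step multiplies the two residuals by numbers in $[0,1]$. The iterates, like the flow, then coincide with those for the quadratic, and $|g_t|\le|g_1|$.

For AMSBound, $\alpha=\sqrt{1-\beta_2}/3$ gives $G\preceq\diag(1/p_t)\preceq G/\sqrt{1-\beta_2}$. For AdaBound, take $\beta_2=1-1/T$ and $\alpha=\sqrt{(1-\beta_2)/27}$. Then $v_1/3\le v_t\le Tv_1$ for $t\le T$, so $G\preceq\diag(1/p_t)\preceq\sqrt{3T}\,G$. Later proposals do not affect $x_{T+1}$.

Finally, $\nm{\phi(s)-\xs}\le\sqrt2\exp(-\lambda s)$. By Corollary \ref{cor-geo} with a small constant $\delta$, it suffices that $T$ exceed a constant multiple of $\kappa\log Q$. Here $\kappa=O(1)$ for AMSBound and $\kappa=O(\sqrt T)$ for AdaBound.
\end{proof}

AMSBound's own proposals also work on a general class of problems. Only scalar hyperparameters have to be tuned.

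\begin{cor}\label{cor-ams}
Let $f$ and $\delta$ be as in Theorem \ref{thm-track}, with $\mu\diag(h)-\lambda I\preceq\nabla^2f\preceq\diag(h)$ for some $\mu>0$ and positive $h\in\R^d$. Run AMSBound with exact gradients and $\alpha_t=\alpha$, where $0<\alpha\le\min_i\sqrt{v_{1,i}}/h_i$. Let $M=F_1/(2\mu\alpha^2)$ and
\[
u_1=\min(\delta/L,1/M),\qquad u_{t+1}=u_t+\tfrac\delta3\min(u_t,1/M).
\]
Then \eqref{eq-close} holds whenever $\lambda\tau_T\le2$, and $\tau_T$ grows quadratically in $T$ once $u_T\ge1/M$.
\end{cor}

\begin{proof}
The running maximum ensures $1/p_t\ge h$, so $F_t\le F_1$. Smoothness along coordinate $i$ gives $g_{t,i}^2\le2h_iF_1$, and therefore
\[
\frac1{p_{t,i}}-\frac1{u_t}\le\frac{u_t}{4p_{t,i}^2}\le Mu_t\,\mu h_i .
\]
Thus \eqref{eq-cond} holds with $\kappa_t=\max(1,Mu_t)$. The function $\max(u,Mu^2)$ has slope at most $3\kappa_t$ on $[u_t,u_{t+1}]$, an interval of length $\delta u_t/(3\kappa_t)$. This proves \eqref{eq-slow}.
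\end{proof}

One might hope to replace \eqref{eq-prop} by the assumption that the unclipped method minimizes $f$ quickly. This is impossible. Following \citet{carmon}, call a method \emph{zero-respecting} if each coordinate stays at zero until it receives a non-zero partial derivative. Algorithm \ref{alg} started at zero has this property for all bound functions. We adapt the chain example of \citet{nesterov}.

\begin{prop}\label{prop-chain}
For every $k\ge2$ there is a least-squares problem on which fixed coordinate-wise rates at least halve the residual at each step, yet every zero-respecting method has $\nm{x_{T+1}-\xs}\ge\nm{\xs}/2$ for all $T\le k/2$.
\end{prop}

\begin{proof}
For $a,b\in\R^k$, let $(Aa)_j=a_j-a_{j-1}$ with $a_0=0$, and let $f(a,b)=\frac12\nm{Aa+sb-e_1}^2$ with $0<s\le1$. The rates $1/8$ on $a$ and $1/(2s^2)$ on $b$ multiply the residual by $I/2-AA^\top/8$, whose norm is at most $1/2$. By induction, a zero-respecting method has $a_j=b_j=0$ for $j>T$ after $T$ steps. As $s\to0$, the minimum-norm solution tends to $a=(1,\dots,1)$, $b=0$. It suffices to take $s$ small.
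\end{proof}

On this problem $p_t=1/5$ satisfies \eqref{eq-prop} with $\lambda=1/k^2$ and $\kappa=5k^2$. Some polynomial dependence on $\kappa$ in Corollary \ref{cor-geo} is therefore necessary.

\section{Generalization of AdaBound and SGD}
\label{sec-risk}

An error of $\sqrt\delta R$ can still be far larger than the statistical error of SGD. We now prove a bound relative to that error.

Let $X\in\R^{n\times d}$ have independent $N(0,\Sigma)$ rows, where $\Sigma=\diag(h)$, $h_1\ge\dots\ge h_d>0$, $n\ge100$ and $d>25n$. The labels are $y=X\theta+\zeta$, where $\theta$ is arbitrary and $\zeta$ is independent of $X$, with mean zero and covariance $\sigma^2I$. We minimize $f(x)=\nm{Xx-y}^2/(2n)$ from $x_1=0$, so that $\xs=X^+y$. Write $H=X^\top X/n$, and let $\Pi$ be the orthogonal projector onto $\ker H$. Column $j$ of $X$ is $X_j$, and $X_{-j}$ is $X$ without it.

For $0<m<d$, let $\lambda(m)$ solve $\sum_i\min(1,h_i/\lambda(m))=m$. Set
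\[
\lambda=\lambda(25n),\qquad K=400\,\lambda(n/16)/\lambda,\qquad L=K(h_1+\lambda).
\]
The number $K$ measures how sharply the spectrum drops near index $n$. If $h_i=i^{-a}$ with $a>1$, then $\lambda(m)$ is of order $m^{-a}$ for $m\ge1$, and $K$ is bounded in terms of $a$. It is also bounded under the effective-rank condition of \citet{bartlett}: if $\sum_{i>k}h_i\ge25nh_{k+1}$ for some $k\le n/32$, then $\lambda(n/16)\le\frac{32}n\sum_{i>k}h_i\le800\lambda$.

\begin{lem}\label{lem-event}
The following event $\mathcal E$ has probability at least $1-4\exp(-n/32)\ge3/4$:
\[
H\preceq K(\Sigma+\lambda I),\qquad\Sigma\preceq K(H+\lambda I),\qquad X_{-j}X_{-j}^\top\succeq n\lambda I\ \text{ for all } j.
\]
\end{lem}

\begin{proof}
Write $X=Z\Sigma^{1/2}$ with $Z$ standard Gaussian. We use three standard consequences of Gaussian comparison and concentration \citep{gordon,davidson}. Let $U$ be diagonal with entries in $[0,1]$ and trace at least one, and let $Z_A$ consist of $|A|\le n$ fixed columns. Each of the singular value bounds
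\begin{gather*}
s_1(ZU^{1/2})\le\sqrt{\operatorname{tr}U}+\sqrt n+r,\qquad s_n(ZU^{1/2})\ge\sqrt{\operatorname{tr}U-1}-\sqrt n-r,\\
s_{\min}(Z_A)\ge\sqrt n-\sqrt{|A|}-r
\end{gather*}
fails with probability at most $\exp(-r^2/2)$.

Take $U_{ii}=\min(1,h_i/\lambda)$ and $r=\sqrt n$. The first bound gives $H\preceq49\diag(\max(h,\lambda))$. Split the coordinates into two groups, each with $U$-trace at least $12n$. By the second bound, each group alone contributes at least $n\lambda I$ to $XX^\top$. Removing a column leaves one group intact.

Finally, let $\lambda'=\lambda(n/16)$ and $A=\{i:h_i\ge\lambda'\}$, so that $|A|\le n/16$. The third bound with $r=\sqrt n/4$ gives
\[
\tfrac12\nm{x_A}_\Sigma\le\nm{x_A}_H\le\nm x_H+7\sqrt{\lambda'}\nm x
\]
for every $x$, where $x_A$ is its restriction to $A$. Hence $\nm x^2_\Sigma\le8\nm x_H^2+393\lambda'\nm x^2$.
\end{proof}

We measure the excess risk of an estimator $\hat x$ by $\risk(\hat x)=\E[\nm{\hat x-\theta}^2_\Sigma\mid\mathcal E]$. Our lower bounds on it use leave-one-out formulas, as in \citet{bartlett} and \citet{tsigler}. We first show that fixed rates pay for their speed on every instance.

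\begin{thm}\label{thm-fixed}
Let $P=\diag(\eta)\succ0$ be deterministic and $\omega\ge16/n$. Suppose that, with probability at least $3/4$, the step $x\mapsto x-P\nabla f(x)$ contracts every residual by a factor $1-\omega$, that is, $\nm{I-XPX^\top/n}\le1-\omega$. Then the interpolator $x_P=PX^\top(XPX^\top)^{-1}y$ selected by this method satisfies
\[
\risk(x_P)\ge\omega^2\nm\theta_\Sigma^2/100 .
\]
\end{thm}

\begin{proof}
Let $A=I-PX^\top(XPX^\top)^{-1}X$. Flipping the sign of a column preserves the law of $X$ and the event $\mathcal E$, so $\E[A^\top\Sigma A\mid\mathcal E]$ is diagonal. Discarding the variance due to $\zeta$, we get
\begin{equation}\label{eq-sign}
\risk(x_P)\ge\E[\nm{A\theta}_\Sigma^2\mid\mathcal E]\ge\sum_jh_j\theta_j^2\,\E[A_{jj}^2\mid\mathcal E].
\end{equation}
Let $\Gamma_j=\sum_{i\ne j}\eta_iX_iX_i^\top/n$. By the Sherman--Morrison formula,
\begin{equation}\label{eq-sm}
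A_{jj}=\big(1+\eta_jX_j^\top\Gamma_j^{-1}X_j/n\big)^{-1}.
\end{equation}
A bottom unit eigenvector $q$ of $\Gamma_j$ can be chosen independently of $X_j$. Thus $\ip q{X_j}^2/\nm{X_j}^2$ has mean $1/n$, and it is at most $\omega/4$ with probability at least $3/4$. This event, the contraction and $\mathcal E$ hold together with probability at least $1/4$. In that case $\eta_j\nm{X_j}^2/n\le2$ and $q^\top\Gamma_jq\ge\omega-\omega/2$, so $A_{jj}\ge(1+4/\omega)^{-1}\ge\omega/5$. Substituting into \eqref{eq-sign} completes the proof.
\end{proof}

Opening bounds escape this trade-off. The proposals below may change at every step and depend on the labels in any way.

\begin{thm}\label{thm-risk}
There is an absolute constant $c>0$ with the following property. Fix $\kappa\ge1$ and $\epsilon\in(0,1]$, and suppose the proposals satisfy \eqref{eq-prop} on $\mathcal E$. Use exact gradients and the bound function \eqref{eq-sched} with $\delta=c\epsilon^2/(K^6\ell)$. Then, on $\mathcal E$, the iterates converge to an interpolator $x_\infty$, and for every $\epsilon'\in(0,1)$ we have $f(x_T)\le\epsilon'f(x_1)$ after
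\[
T\lesssim\kappa K^6\epsilon^{-2}\,\ell\big(\ell+\log(1/\epsilon')\big)
\]
steps. Moreover, for every $\theta$ and $\sigma$,
\[
\E\big[\nm{x_\infty-\xs}_\Sigma^2\mid\mathcal E\big]\le\epsilon^2\,\risk(\xs).
\]
In particular, $(1-\epsilon)^2\risk(\xs)\le\risk(x_\infty)\le(1+\epsilon)^2\risk(\xs)$.
\end{thm}

\begin{proof}
We work on $\mathcal E$, and all expectations are conditional on it. The matrix $X$ has rank $n$, and the non-zero eigenvalues of $H$ lie in $[\lambda,L]$. Corollary \ref{cor-geo} gives the convergence and the number of steps. Since $x_\infty$ interpolates, $x_\infty-\xs=\Pi x_\infty$. The main estimate controls this drift into the kernel by a seminorm that discounts directions of high curvature.

\begin{lem}\label{lem-drift}
Let $z_{t_0}=z$ and $z_{t+1}=(I-P_tH)z_t$ for $t\ge t_0$. If $\delta\ell$ is below a small absolute constant, then for all $T\ge t_0$,
\[
\nm{\Pi(z_T-z)}\lesssim\sqrt{\lambda\delta\ell}\;Y,\qquad\text{where } Y=\nm z_{H^+}+w_{t_0}\nm z_H .
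\]
\end{lem}

\begin{proof}
This recursion is our method applied to $\frac12\nm\cdot_H^2$. Define $\Delta_t,D_t,F_t$ accordingly, so that \eqref{eq-descent} and \eqref{eq-tail} hold with $\nu_t=0$. In particular, $\Lambda=\sum_{t\ge t_0}u_t\sqrt{\kappa D_t}$ is finite. Rewrite the recursion as
\begin{equation}\label{eq-implicit}
(I+u_tH)z_{t+1}=z_t+u_t\rho_t,\qquad\rho_t=(H-N_t)\Delta_t .
\end{equation}
Let $W=(H+\lambda I)^{-1}$. Since $N_t\preceq\kappa W^{-1}$,
\[
\nm{\rho_t}_W\le\nm{\Delta_t}_H+\sqrt\kappa\nm{\Delta_t}_{N_t}\le2\sqrt{\kappa D_t}.
\]
From $\Pi\preceq\lambda W$ and $H^+\preceq2W$ we obtain
\[
\nm{\Pi(z_T-z)}\le2\sqrt\lambda\,\Lambda,\qquad\nm{\rho_t}_{H^+}^2\le8\kappa D_t .
\]
It remains to show that $\Lambda\lesssim\sqrt{\delta\ell}\,Y$.

Let $q_t=\nm{(I-\Pi)z_t}$. Taking the $H^+$-seminorm in \eqref{eq-implicit} gives
\[
\nm{z_{t+1}}_{H^+}^2+2u_tq_{t+1}^2\le\big(\nm{z_t}_{H^+}+3u_t\sqrt{\kappa D_t}\big)^2 .
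\]
So the square root of $\nm{z_t}^2_{H^+}+2\sum_{t_0\le s<t}u_sq_{s+1}^2$ grows by at most $3u_t\sqrt{\kappa D_t}$ at step $t$. Hence
\begin{equation}\label{eq-q}
2\sum_{t\ge t_0}u_tq_{t+1}^2\le(Y+3\Lambda)^2 .
\end{equation}

Next, take the inner product of \eqref{eq-implicit} with $(I-\Pi)z_{t+1}$. Young's inequality and $\kappa u_t=\delta w_t$ give
\[
q_{t+1}^2\le q_t^2-2u_tF_{t+1}+u_t\nm{\rho_t}^2_{H^+}\le q_t^2-2u_tF_{t+1}+8\delta w_tD_t .
\]
By \eqref{eq-descent}, we also have $w_{t+1}F_{t+1}\le w_tF_t-w_tD_t/2+u_tF_{t+1}$. For $V_t=q_t^2+w_tF_t/2$, these two inequalities imply
\[
V_{t+1}\le V_t-u_tF_{t+1}-w_tD_t/8 .
\]
Using $w_{t+1}\le w_t+u_t\le2w_t$, we deduce
\[
w_{t+1}V_{t+1}\le w_tV_t-w_t^2D_t/8+u_tq_{t+1}^2 .
\]
Since $q_{t_0}^2\le\nm z_{H^+}\nm z_H$, we have $w_{t_0}V_{t_0}\le Y^2$. Summing up to $t_1=\max(t_0,T_0)$ and applying \eqref{eq-q} yields
\[
w_{t_1}^2F_{t_1}+\sum_{t_0\le t<t_1}w_t^2D_t\lesssim(Y+\Lambda)^2 .
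\]

Recall that $u_t\sqrt\kappa=\sqrt{\delta\gamma}\,w_t$ and $\gamma(T_0-1)\le2\ell$. Bound the terms of $\Lambda$ before $t_1$ by the Cauchy--Schwarz inequality, and the others by \eqref{eq-tail}. This gives $\Lambda\lesssim\sqrt{\delta\ell}\,(Y+\Lambda)$. For small $\delta\ell$, the last term can be absorbed on the left.
\end{proof}

On $\ker H$ we have $\nm\cdot_\Sigma^2\le K\lambda\nm\cdot^2$. Since $\lambda^2H^+\preceq H\preceq L^2H^+$, the lemma gives
\begin{equation}\label{eq-two}
\nm{\Pi(z_T-z)}_\Sigma\lesssim\sqrt{K\delta\ell}\cdot
\begin{cases}\lambda\nm z_{H^+}&\text{if }t_0=1,\\ \nm z_H&\text{for any }t_0.\end{cases}
\end{equation}
Now freeze the realized matrices $P_t$. The update is then linear in $y$, so $x_t=x_t^\theta+x_t^\zeta$, where the two runs have labels $X\theta$ and $\zeta$. Inequality \eqref{eq-two} holds for every realization, even though $P_t$ may depend on $y$. We will bound both runs, and the risk of SGD, in terms of
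\[
\mathcal B=\sum_jh_j\theta_j^2\min(1,\lambda/h_j)^2,\qquad S=\{i:h_i\ge2K\lambda\}.
\]

\emph{The signal.} The sequence $\theta-x_t^\theta$ follows the recursion of Lemma \ref{lem-drift} from $z_1=\theta$. Split $\theta=\theta'+\theta''$, where $\theta'$ keeps the coordinates with $h_j\ge\lambda$. Since $H^+\preceq2(H+\lambda I)^{-1}\preceq2K\Sigma^{-1}$,
\[
\lambda^2\nm\theta^2_{H^+}\le4K\lambda^2\nm{\theta'}^2_{\Sigma^{-1}}+2\nm{\theta''}_H^2 .
\]
As $\mathcal E$ has probability at least $3/4$, we have $\E\nm{\theta''}^2_H\le\frac43\nm{\theta''}_\Sigma^2$. By \eqref{eq-two},
\begin{equation}\label{eq-signal}
\E\nm{\Pi x_\infty^\theta}^2_\Sigma\lesssim K^2\delta\ell\,\mathcal B .
\end{equation}

\emph{The noise.} Coordinates outside $S$ are always clipped. Indeed, for $i\notin S$ and $\delta\le1/(4K^2)$,
\[
1/p_{t,i}\le\kappa(H_{ii}+\lambda)\le4K^2\kappa\lambda\le1/u_t .
\]
We compare $x^\zeta_t$ with a run that does not depend on the proposals. Let $\bar x_1=J_0$ and
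\[
\bar x_{t+1}=\bar x_t+u_tX^\top r_t/n+J_t,\qquad r_t=\zeta-X\bar x_t,
\]
where each $J_t$ is the least-squares correction supported on $S$. Then $r_t$ is orthogonal to the columns in $S$, so $u_tX^\top r_t=P_tX^\top r_t$. Consequently,
\[
\bar x_{t+1}-x^\zeta_{t+1}=(I-P_tH)(\bar x_t-x_t^\zeta)+J_t,\qquad\Pi\bar x_T=\sum_{0\le t<T}\Pi J_t .
\]
It follows that $\Pi x_T^\zeta=\sum_{0\le t<T}\Pi(J_t-z^{(t)}_T)$, where $z^{(t)}$ is the recursion of Lemma \ref{lem-drift} started from $J_t$ at step $t+1$. By \eqref{eq-two},
\[
\nm{\Pi x^\zeta_\infty}_\Sigma\lesssim\sqrt{K\delta\ell}\,\sum_{t\ge0}\nm{J_t}_H .
\]

Let $O$ be the orthogonal projector onto the span of the columns in $S$, and let $\Gamma=\sum_{i\notin S}X_iX_i^\top/n$. Then $\nm\Gamma\le3K^2\lambda\le1/u_t$. We have $XJ_0=O\zeta$, $r_1=(I-O)\zeta$, and, for $t\ge1$,
\[
XJ_t=-u_tO\Gamma r_t,\qquad r_{t+1}=(I-O)(I-u_t\Gamma)r_t .
\]
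On the range of $I-O$, the quadratic form of $\Gamma$ equals that of $XX^\top/n\succeq\lambda I$. Thus $\nm{r_{t+1}}\le(1-\lambda u_t)\nm{r_t}$.

Each map $\zeta\mapsto XJ_t$ is linear, depends only on $X$, and has rank at most $|S|$. The operator norms of these maps sum to at most
\[
1+3K^2\sum_{t\ge1}\lambda u_t\prod_{s<t}(1-\lambda u_s)\le4K^2 .
\]
A fixed matrix $M$ satisfies $\E\nm{M\zeta}^2\le\sigma^2\operatorname{rank}(M)\nm M^2$. Minkowski's inequality therefore gives
\begin{equation}\label{eq-noise}
\E\nm{\Pi x^\zeta_\infty}^2_\Sigma\lesssim K^5\delta\ell\,\sigma^2|S|/n .
\end{equation}

\emph{The risk of SGD.} We have $\risk(\xs)=\E\nm{\Pi\theta}^2_\Sigma+\E\nm{X^+\zeta}^2_\Sigma$. Formula \eqref{eq-sm} with $P=I$ gives
\[
\Pi_{jj}\ge(1+H_{jj}/\lambda)^{-1}\ge\min(1,\lambda/h_j)/(3K).
\]
By \eqref{eq-sign}, the first term of the risk is at least $\mathcal B/(9K^2)$.

For the second term, $h_i\Pi_{ii}^2\le\nm{\Pi e_i}^2_\Sigma\le K\lambda\Pi_{ii}$ shows that $\Pi_{ii}\le K\lambda/h_i$. For $i\in S$ we thus have $X_i^\top(XX^\top)^{-1}X_i=1-\Pi_{ii}\ge1/2$, and also $\nm{X_i}^2\le2Knh_i$. By the Cauchy--Schwarz inequality,
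\[
\E\nm{X^+\zeta}_\Sigma^2=\sigma^2\,\E\sum_ih_i\nm{(XX^\top)^{-1}X_i}^2\ge\frac{\sigma^2|S|}{8Kn}.
\]
Combining these two lower bounds with \eqref{eq-signal} and \eqref{eq-noise}, we get $\E\nm{\Pi x_\infty}^2_\Sigma\lesssim K^6\delta\ell\,\risk(\xs)$. A small enough $c$ meets all the conditions on $\delta$ and gives the stated bound. The final claim follows from the triangle inequality in $L^2$.
\end{proof}

Suitable proposals can be computed from the diagonal of $H$. On $\mathcal E$, the numbers $H_{ii}+\lambda$ and $h_i+\lambda$ agree up to a factor $2K$. Hence $1/p_{t,i}=2K^2(H_{ii}+\lambda)$ satisfies \eqref{eq-prop} with $\kappa=8K^4$. The Adam-like square-root scaling $1/p_{t,i}=2K^2\sqrt{(L+\lambda)(H_{ii}+\lambda)}$ satisfies it with $\kappa=8K^4\sqrt{1+L/\lambda}$.

\begin{cor}
Fix $a>1$ and $\epsilon\in(0,1]$, and let $h_i=i^{-a}$. With the first proposal above, opening bounds reduce the training loss by any fixed power of $n$ in $O(\log^2n)$ steps on $\mathcal E$, and $\risk(x_\infty)\le(1+\epsilon)\risk(\xs)$ for all $\theta$ and $\sigma$. In contrast, for $\theta=e_1$ and $\sigma=0$, every fixed preconditioner that contracts residuals by a factor $1-16/n$, in the sense of Theorem \ref{thm-fixed}, has $\risk(x_P)=\Omega(n^{2a-2})\,\risk(\xs)$.
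\end{cor}

\begin{proof}
Here $K=O(1)$ and $\ell=O(\log n)$, so the first claim is Theorem \ref{thm-risk} with $\epsilon/3$. For the second, $\nm{\Pi e_1}_\Sigma^2\le K\lambda\Pi_{11}\le K^2\lambda^2=O(n^{-2a})$, while Theorem \ref{thm-fixed} gives $\risk(x_P)\ge n^{-2}$.
\end{proof}

\section{Discussion}

Clipping learning rates can deliver adaptive speed together with the generalization of SGD. Closing bounds, which start as Adam and end as SGD, can fail to do so for every choice of hyperparameters allowed by Theorem \ref{thm-closing}. Opening bounds succeed whenever the proposals precondition the regularized loss well, and Proposition \ref{prop-chain} shows that fast training alone is not a sufficient assumption. In the Gaussian model, every risk bound for the minimum-norm interpolator, including benign overfitting, carries over with a factor $1+\epsilon$.

The positive results assume smooth convex losses and use no momentum. They give no regret guarantee against adversarial losses. We verified their conditions for the moving averages of Algorithm \ref{alg} in Corollaries \ref{cor-sep} and \ref{cor-ams}, but in the Gaussian model only for proposals built from the diagonal of the Hessian. We do not know the best dependence on $\epsilon$, or whether momentum can reduce $\kappa$ to $\sqrt\kappa$. We have not tested opening bounds on neural networks.

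\begin{thebibliography}{99}
\bibitem[Amari et al.(2021)]{amari} S. Amari, J. Ba, R. Grosse, X. Li, A. Nitanda, T. Suzuki, D. Wu, and J. Xu. When does preconditioning help or hurt generalization? \emph{ICLR}, 2021.
\bibitem[Bartlett et al.(2020)]{bartlett} P. Bartlett, P. Long, G. Lugosi, and A. Tsigler. Benign overfitting in linear regression. \emph{PNAS}, 2020.
\bibitem[Carmon et al.(2020)]{carmon} Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.
\bibitem[Das et al.(2024)]{das} R. Das, N. Agarwal, S. Sanghavi, and I. Dhillon. Towards quantifying the preconditioning effect of Adam. arXiv:2402.07114, 2024.
\bibitem[Davidson and Szarek(2001)]{davidson} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[Gordon(1985)]{gordon} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel Journal of Mathematics}, 1985.
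\bibitem[Hanke and Groetsch(1998)]{hanke} M. Hanke and C. Groetsch. Nonstationary iterated Tikhonov regularization. \emph{Journal of Optimization Theory and Applications}, 1998.
\bibitem[Kelley and Keyes(1998)]{kelley} C. Kelley and D. Keyes. Convergence analysis of pseudo-transient continuation. \emph{SIAM Journal on Numerical Analysis}, 1998.
\bibitem[Keskar and Socher(2017)]{swats} N. Keskar and R. Socher. Improving generalization performance by switching from Adam to SGD. arXiv:1712.07628, 2017.
\bibitem[Kingma and Ba(2015)]{adam} D. Kingma and J. Ba. Adam: A method for stochastic optimization. \emph{ICLR}, 2015.
\bibitem[Liu et al.(2020)]{radam} L. Liu, H. Jiang, P. He, W. Chen, X. Liu, J. Gao, and J. Han. On the variance of the adaptive learning rate and beyond. \emph{ICLR}, 2020.
\bibitem[Luo et al.(2019)]{adabound} L. Luo, Y. Xiong, Y. Liu, and X. Sun. Adaptive gradient methods with dynamic bound of learning rate. \emph{ICLR}, 2019.
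\bibitem[Nesterov(2004)]{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Nochetto et al.(2000)]{nochetto} R. Nochetto, G. Savar\'e, and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. \emph{Communications on Pure and Applied Mathematics}, 2000.
\bibitem[Reddi et al.(2018)]{amsgrad} S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.
\bibitem[Rudi et al.(2017)]{falkon} A. Rudi, L. Carratino, and L. Rosasco. FALKON: An optimal large scale kernel method. \emph{NeurIPS}, 2017.
\bibitem[Savarese(2019)]{savarese} P. Savarese. On the convergence of AdaBound and its connection to SGD. arXiv:1908.04457, 2019.
\bibitem[Savarese et al.(2019)]{avagrad} P. Savarese, D. McAllester, S. Babu, and M. Maire. Domain-independent dominance of adaptive methods. arXiv:1912.01823, 2019.
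\bibitem[Steihaug and Wolfbrandt(1979)]{wmethods} T. Steihaug and A. Wolfbrandt. An attempt to avoid exact Jacobian and nonlinear equations in the numerical solution of stiff differential equations. \emph{Mathematics of Computation}, 1979.
\bibitem[Tsigler and Bartlett(2023)]{tsigler} A. Tsigler and P. Bartlett. Benign overfitting in ridge regression. \emph{JMLR}, 2023.
\bibitem[Wang and Wiens(2020)]{adasgd} J. Wang and J. Wiens. AdaSGD: Bridging the gap between SGD and Adam. arXiv:2006.16541, 2020.
\bibitem[Wilson et al.(2017)]{wilson} A. Wilson, R. Roelofs, M. Stern, N. Srebro, and B. Recht. The marginal value of adaptive gradient methods in machine learning. \emph{NeurIPS}, 2017.
\end{thebibliography}

\end{document}
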